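\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\shrink}{shrink}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\range}{range}

\begin{document}

\title{Linearized Bregman Iteration with Kicking Converges\\ at a Rate Independent of the Threshold and the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the linearized Bregman iteration with kicking for the problem
\[
\min\{\|u\|_1 : Au=f\}.
\]
Osher, Mao, Dong and Yin \cite{OMDY} proved exponential convergence while the signs of the iterates stay fixed, and introduced kicking to skip the stagnation between sign changes. The global rates found since \cite{LY,SL} deteriorate with the threshold $\mu$, with the smallest entry of the solution and with the conditioning of the submatrices of $A$. We prove that if stagnation is detected with a relative tolerance $\eta>0$, then the residual decays exponentially through all sign changes, at a rate that involves none of these quantities. With a longer kick the rate is also independent of the dimension. A positive tolerance can move the limit, and we give conditions under which the limit is a near or exact $\ell_1$ minimizer, for every $A$. For the recovery of $s$-sparse signals, a restricted isometry of order $s+\eta^2s^2$ suffices, and this order is sharp.
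\end{abstract}

\section{Introduction}

Fix a matrix $A\in R^{m\times n}$ of full row rank and a nonzero vector $f\in R^m$. Basis pursuit selects a solution of $Au=f$ with least $\ell_1$ norm:
\begin{equation}\label{BP}
\min_{u\in R^n}\{\|u\|_1 : Au=f\}.
\end{equation}
In compressive sensing \cite{CRT} the minimizer is a sparse signal and $A$ is large. The linearized Bregman iteration \cite{YOGD} suits this setting, since a step costs two matrix--vector products and one soft thresholding at a level $\mu$. However, $\mu$ must be large if the limit is to solve \eqref{BP}, and the iteration then spends most of its time waiting for entries to cross the threshold.

Osher, Mao, Dong and Yin \cite{OMDY} explained this behavior. Their main theorem says that, while the sign pattern is constant, the iterates approach a least squares solution on the current support exponentially fast. They proposed to jump over the wait that follows, a device they called kicking. In their experiments it handles $\mu=10^{10}$ and a dynamic range of $10^{10}$ in under $300$ iterations. Lai and Yin \cite{LY} later proved global linear convergence, but their iteration bound grows with the ratio of $\mu$ to the smallest nonzero entry of the solution, with or without kicking. To our knowledge, no rate has been proved that shows a gain from kicking.

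We prove such a rate. The stagnation test is left informal in \cite{OMDY}, and we give it a relative tolerance $\eta$. Scale $A$ so that $\|A\|=1$, and let $\eta$ be less than its smallest singular value. Our main result, Theorem \ref{main}, shows that for every $f$ and $\mu$ the relative residual falls below $\varepsilon$ within
\[
O\big(n\log^2(2n)\,\eta^{-2}\log(2/\varepsilon)\big)
\]
iterations. For a longer kick, which passes several crossings at once, the bound is $O(\eta^{-2}\log(2/\varepsilon))$.

With a positive tolerance the kicked sequence is no longer a subsequence of the original one, so its limit has to be identified anew. We show that for every $A$ the limit is $\ell_1$ optimal within a factor $1+\xi$, for a tolerance that is inverse polynomial in $n$, $1/\xi$ and the ordinary condition number of $A$. For a small enough tolerance, depending only on $A$, it is exactly optimal. For restricted isometries we obtain stable recovery from noisy data, and find the largest admissible tolerance up to a constant factor.

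Section 2 recalls the iteration and what is known about it. Section 3 removes the sign hypothesis from the decay estimate of \cite{OMDY}. Section 4 defines the kicks and proves the main theorem. Section 5 studies the limit, first for general matrices, then for sparse signals in noise, and finally for signals with a large dynamic range.

\section{The Linearized Bregman Iteration and Known Rates}

Starting from $u^0=v^0=0$, the iteration is
\begin{equation}\label{LB}
v^{k+1}=v^k+A^T(f-Au^k),\qquad u^{k+1}=\delta\,\shrink(v^{k+1},\mu),
\end{equation}
where $\shrink(x,\mu)=\sign(x)\max\{|x|-\mu,0\}$ acts entrywise. Replacing $(A,f,v,\mu)$ by $(\sqrt\delta A,\sqrt\delta f,\delta v,\delta\mu)$ leaves $u^k$ unchanged, so we take $\delta=1$. The step size condition of \cite{OMDY} becomes
\[
\theta:=2-\|A\|^2>0,
\]
which we assume everywhere except in Section \ref{noise}. Norms without subscript are Euclidean or spectral. The relation $u=\shrink(v,\mu)$ is equivalent to $v\in\partial J(u)$, where
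\[
J(u)=\mu\|u\|_1+\tfrac12\|u\|^2 .
\]
We write
\[
r^k=f-Au^k,\qquad g^k=A^Tr^k,\qquad d^k=u^{k+1}-u^k,\qquad I^k=\supp u^k .
\]
The vector $x_I$ agrees with $x$ on $I$ and vanishes elsewhere. Let $\sigma>0$ be the smallest singular value of $A$, and let $\sigma_*\le\sigma$ be the smallest nonzero singular value among all column submatrices of $A$. The latter can be arbitrarily small even when $A$ has orthonormal rows. If $P_I$ is the orthogonal projection onto the span of the columns indexed by $I$, then
\begin{equation}\label{proj}
\sigma_*\|P_Ir^k\|\le\|g^k_I\| .
\end{equation}
The letter $C$ denotes absolute constants, which may change from line to line.

In \cite{COS} it was shown that \eqref{LB} converges to the minimizer $u^*$ of $J$ subject to $Au=f$. Yin \cite{Yin} identified \eqref{LB} with gradient descent on the dual of this problem, and proved that $u^*$ solves \eqref{BP} for all large $\mu$. Sublinear rates for \eqref{LB} and for an accelerated version were given in \cite{HMG}.

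The first global linear rate is that of \cite{LY}. It extends to exact kicking, which merely omits iterates. Its dependence on the data is conveniently seen from the error bound of Sch\"opfer and Lorenz \cite{SL}. By that bound, each step of \eqref{LB} multiplies the Bregman distance to $u^*$ by at most
\begin{equation}\label{known}
1-\frac{\theta\,\sigma_*^2}{2}\cdot\frac{u_{\min}}{u_{\min}+2\mu},
\qquad u_{\min}=\min\{|u_i^*|:u^*_i\ne0\}.
\end{equation}
Variable step sizes are treated in \cite{LSW,DDZ}, and the linear rate in \cite{DDZ} again rests on an error bound. Without kicking the dependence on $\mu/u_{\min}$ is unavoidable: if $A$ is the identity, then $u_i^k=0$ for all $k\le\mu/|f_i|$.

Two related lines of work should be mentioned. The adaptive inverse scale space method \cite{BMBO} also jumps from one crossing to the next, but solves a constrained least squares problem after each jump. Recovery from noisy data by early stopping of \eqref{LB} is proved in \cite{ORXYY} under an irrepresentable condition, with a number of steps that grows with $\mu$.

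The proofs below use no error bound, and do not rely on any of these results.

\section{Convergence without Kicking}

Since shrinkage is nondecreasing and $1$-Lipschitz, we have
\begin{equation}\label{q}
d_i^k=q_i^kg_i^k,\qquad 0\le q_i^k\le1,
\end{equation}
as observed in \cite{OMDY}. Hence
\begin{equation}\label{descent}
\|r^k\|^2-\|r^{k+1}\|^2=2\langle g^k,d^k\rangle-\|Ad^k\|^2\ge\theta\|d^k\|^2 .
\end{equation}
If no sign changes, then $d^k=g^k_{I^k}$. In general an entry may stop at zero and move much less than $g_i^k$. The next theorem shows that the preceding step makes up for this loss.

\begin{theorem}\label{plain}
For the iteration \eqref{LB} and every $k\ge1$,
\begin{equation}\label{twostep}
\theta\|g^k_{I^k}\|^2\le\|r^{k-1}\|^2-\|r^{k+1}\|^2 .
\end{equation}
Consequently the excesses $\Delta_k=\|r^k\|^2-\min\{\|Au-f\|^2:\supp u\subset I^k\}$ satisfy $\sum_{k\ge0}\Delta_k\le2\|f\|^2/(\theta\sigma_*^2)$.
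\end{theorem}

\begin{proof}
Let $M=\mathrm{Id}-A^TA$, so that $\|M\|\le1$, and let $i\in I^k$. If $g_i^ku_i^k\ge0$, then $d_i^k=g_i^k$. Suppose that $g_i^ku_i^k<0$. The number
\[
g_i^{k-1}-d_i^{k-1}=(v_i^k-u_i^k)-(v_i^{k-1}-u_i^{k-1})
\]
is $\mu\sign(u_i^k)$ minus an element of $[-\mu,\mu]$. It is therefore zero or opposite in sign to $g_i^k$, and
\[
|g_i^k|\le|g_i^k-g_i^{k-1}+d_i^{k-1}|=|(Md^{k-1})_i| .
\]
Thus $\|g^k_{I^k}\|^2\le\|d^k\|^2+\|d^{k-1}\|^2$, and \eqref{descent} gives \eqref{twostep}. Finally $\Delta_0=0$ and $\Delta_k=\|P_{I^k}r^k\|^2$, so the last claim follows from \eqref{proj} by summation.
\end{proof}

If the support is the same at steps $k-1$, $k$ and $k+1$, then \eqref{twostep} gives $(1+\theta\sigma_*^2)\Delta_{k+1}\le\Delta_{k-1}$. This is the exponential decay in \cite[Theorem 3.4]{OMDY}. But \eqref{twostep} also holds across sign changes. It shows that the residual shrinks by a fixed factor around every step at which
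\begin{equation}\label{test}
\|g^k_{I^k}\|\le\eta\|r^k\|
\end{equation}
fails. We therefore take \eqref{test} as the definition of stagnation. While the signs are fixed it reads $\|u^{k+1}-u^k\|\le\eta\|r^k\|$, which is a precise form of the test in \cite{OMDY} that consecutive iterates nearly agree.

\section{Convergence with Kicking}

At iteration $k$ define the crossing times
\[
\tau_i=0\quad(i\in I^k),\qquad
\tau_i=\frac{\mu\sign(g_i^k)-v_i^k}{g_i^k}\ge0\quad(i\notin I^k),
\]
where the quotient is $\infty$ if $g_i^k=0$. Put $F(\tau)=\{i:\tau_i\le\tau\}$. Algorithm \ref{alg} has two versions, and a run uses one kind of kick throughout.

\begin{algorithm}[ht]
\caption{Kicking with tolerance $\eta>0$}\label{alg}
\begin{algorithmic}
\STATE Set $u^0=v^0=0$ and $k=0$.
\WHILE{$r^k\ne0$}
\IF{$\|g^k_{I^k}\|>\eta\|r^k\|$}
\STATE \emph{Ordinary step:} $t_k=1$, \ $v^{k+1}=v^k+g^k$
\ELSIF{short kicks are used}
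\STATE \emph{Short kick:} $t_k=1+\lfloor\min_{i\notin I^k}\tau_i\rfloor$, \ $v^{k+1}=v^k+t_k\,(g^k-g^k_{I^k})$
\ELSE
\STATE \emph{Long kick:} $t_k=1+\min\{\tau\ge0:\|g^k_{F(\tau)}\|>\eta\|r^k\|\}$,
\STATE \qquad $v_i^{k+1}=v_i^k+(1+\min\{t_k-1,\tau_i\})\,g_i^k$ for all $i$
\ENDIF
\STATE $u^{k+1}=\shrink(v^{k+1},\mu)$, \ $k\leftarrow k+1$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The short kick is the kick of \cite{OMDY}. We only write $1+\lfloor\tau\rfloor$ for $\lceil\tau\rceil$, so that the threshold is crossed even when $\tau$ is an integer. The long kick holds each entry at the threshold when it arrives there, until enough of $g^k$ has arrived to end the stagnation. It then adds $g^k$ to all entries. The test and the long kick have analogues in box constrained quadratic programming, namely proportioning \cite{Dos} and projected searches \cite{MT}.

Both kicks are defined whenever $\|g^k\|>\eta\|r^k\|$, which always holds if $\eta<\sigma$. An iteration costs one product with $A$, one with $A^T$, and at most a sort of $n$ numbers. If the run stops, we continue the sequences as constants. Ordinary steps and long kicks will be called \emph{full steps}.

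\begin{lemma}\label{basic}
Put $\tilde v_i^k=v_i^k+\min\{t_k-1,\tau_i\}g_i^k$. Then:
\begin{enumerate}[(a)]
\item $\shrink(\tilde v^k,\mu)=u^k$, and $\tilde v^k=v^k$ on $I^k$. The difference $v^{k+1}-\tilde v^k$ equals $g^k$ at a full step and $g^k-g^k_{I^k}$ at a short kick. In particular \eqref{q} and \eqref{descent} remain true.
\item $\|\tilde v^k-v^k-(t_k-1)g^k\|\le(t_k-1)\eta\|r^k\|$, and
\[
v^{k+1}=v^k+t_k(g^k-e^k)\quad\text{with}\quad\|e^k\|\le\eta\|r^k\| .
\]
At an ordinary step $e^k=0$.
\item Every kick adds an index to the support.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the definitions, because a short kick has $t_k-1\le\tau_i$ for all $i\notin I^k$.

For (b), the entries of $\tilde v^k-v^k-(t_k-1)g^k$ are at most $(t_k-1)|g_i^k|$ in modulus and vanish outside $\{i:\tau_i<t_k-1\}$. This set is empty if $t_k=1$. Otherwise it is $I^k$ for a short kick, and $F(\tau)$ with some $\tau<t_k-1$ for a long kick. In each case $g^k$ has norm at most $\eta\|r^k\|$ on it. This proves the first claim, and the second follows from (a).

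For (c), in a short kick the index minimizing $\tau_i$ outside $I^k$ crosses the threshold. In a long kick $F(t_k-1)\setminus I^k$ is nonempty, and all its indices cross.
\end{proof}

We now state the main theorem. Set
\begin{equation}\label{nul}
(\nu,\ell)=\begin{cases}\big(n+1,\ 2\log_2^2(2n+2)\big)&\text{for short kicks},\\ (1,1)&\text{for long kicks}.\end{cases}
\end{equation}

\begin{theorem}\label{main}
Let $0<\eta<\sigma$. For every $f$, every $\mu>0$ and every $k\ge0$, Algorithm \ref{alg} satisfies
\begin{equation}\label{rate}
\|r^{k+2\nu}\|^2\le\Big(1+\frac{\theta\eta^2}{\ell}\Big)^{-1}\|r^k\|^2 .
\end{equation}
The iterates converge to a point $u^\infty$ with $Au^\infty=f$, and
\begin{equation}\label{tail}
\|u^k-u^\infty\|\le8\nu\ell\,\theta^{-3/2}\eta^{-2}\|r^k\| .
\end{equation}
\end{theorem}

\begin{proof}
We may assume $r^{k+2\nu}\ne0$ in \eqref{rate}. A short kick enlarges the support and leaves the nonzero entries unchanged, so at most $n$ short kicks occur in a row. Hence the iterations $k,\dots,k+2\nu-1$ include two full steps $a<b$ with only short kicks between them, and $b-a\le\nu$.

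Let $F=I^b$ if step $b$ is ordinary, and $F=F(t_b-1)$ if it is a long kick. In both cases $\|g^b_F\|>\eta\|r^b\|$. We claim that
\begin{equation}\label{key}
\|g^b_F\|^2\le\ell\sum_{l=a}^b\|d^l\|^2 .
\end{equation}

If $i\in F$ and $g_i^bu_i^b\ge0$, then $d_i^b=g_i^b$. This is clear when $u_i^b\ne0$, and otherwise it follows from $\tilde v_i^b=\mu\sign(g_i^b)$. These indices contribute at most $\|d^b\|^2$.

Suppose that $g_i^bu_i^b<0$. Let $j=a$ if $i\in I^{a+1}$, and otherwise let $j\in(a,b)$ be the short kick that added $i$ to the support. Then $v_i^{j+1}=\tilde v_i^j+g_i^j$, and $d_i^l=0$ for $j<l<b$. As in Theorem \ref{plain},
\[
g_i^j-d_i^j=\mu\sign(u_i^b)-(\tilde v_i^j-u_i^j)
\]
is zero or opposite in sign to $g_i^b$. With $M=\mathrm{Id}-A^TA$ we get
\begin{equation}\label{inward}
|g_i^b|\le|g_i^b-g_i^j+d_i^j|=\Big|\sum_{l=j}^{b-1}(Md^l)_i\Big| .
\end{equation}
If $b=a+1$, as is always the case with long kicks, these indices contribute at most $\|Md^a\|^2\le\|d^a\|^2$, and \eqref{key} follows.

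For short kicks $j$ depends on $i$, and we use the dyadic argument of Rademacher and Menshov. Count the iterations backwards from $b-1$ to $a$, and consider the dyadic blocks $\mathcal B$ contained in this range. They have at most $p=\log_2(2n+2)$ different lengths. The interval $\{j,\dots,b-1\}$ is a disjoint union of at most $p$ blocks, and each iteration lies in at most $p$ blocks. Put $d^{\mathcal B}=\sum_{l\in\mathcal B}d^l$. The vectors $d^{a+1},\dots,d^{b-1}$ have disjoint supports, so $\|d^{\mathcal B}\|^2\le2\sum_{l\in\mathcal B}\|d^l\|^2$. By \eqref{inward} and the Cauchy--Schwarz inequality,
\[
\sum_{i:\,g_i^bu_i^b<0}|g_i^b|^2\le p\sum_{\mathcal B}\|(Md^{\mathcal B})_{I^b}\|^2
\le p\sum_{\mathcal B}\|d^{\mathcal B}\|^2\le2p^2\sum_{l=a}^{b-1}\|d^l\|^2 .
\]
This proves \eqref{key}.

Combining \eqref{key} with \eqref{descent} gives
\[
\eta^2\|r^{b+1}\|^2\le\eta^2\|r^b\|^2\le\frac{\ell}{\theta}\big(\|r^a\|^2-\|r^{b+1}\|^2\big),
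\]
and \eqref{rate} follows because the residual is nonincreasing.

Finally, $x=\theta\eta^2/\ell\le(2-\|A\|^2)\|A\|^2\le1$, so $1-(1+x)^{-1/2}\ge x/4$. Hence $\sum_{j\ge k}\|r^j\|\le8\nu\|r^k\|/x$. Since $\|d^j\|\le\|r^j\|/\sqrt\theta$, the iterates converge and \eqref{tail} holds.
\end{proof}

\begin{remark}\label{sparse}
The proof uses $\eta<\sigma$ only to define the kicks. It applies $A$ only to the vectors $d^l$, and it needs only the principal submatrix of $M$ on $I^a\cup I^b$. Suppose, then, that an initial segment of the run is defined, that its iterates have at most $K$ nonzero entries, and that $\|Ax\|^2\le(2-\theta)\|x\|^2$ for all $x$ with at most $2K$ nonzero entries. Then \eqref{descent} and \eqref{rate} hold on this segment, with $K$ in place of $n$ in \eqref{nul}.
\end{remark}

The rate \eqref{rate} contains none of the quantities $\mu$, $u_{\min}$, $\sigma_*$ that appear in \eqref{known}. Its dependence on $\eta$ cannot be improved for long kicks. Take $A=\mathrm{Id}$, $\eta\le1/2$, $f_j=(1-2\eta^2)^{j/2}$ and $\mu$ large. Each iteration then fits exactly one more entry, and $\|r^k\|^2/\|f\|^2\to(1-2\eta^2)^k$ as $n\to\infty$. For short kicks a factor $n$ is needed: if the $f_j$ are distinct but nearly equal and $\mu$ is large, each kick adds a single index.

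\section{Recovery Results}

The iteration \eqref{LB} keeps $v^k$ in the range of $A^T$, and this is what determines its limit. For Algorithm \ref{alg} we only have
\begin{equation}\label{E}
v^k+E^k\in\range(A^T),\qquad E^k=\sum_{j<k}t_je^j,\qquad\|E^k\|\le\eta\sum_{j<k}t_j\|r^j\| .
\end{equation}
If $Ax=Au^k$, then \eqref{E} and $v^k\in\partial J(u^k)$ give $J(u^k)\le J(x)+\langle E^k,x-u^k\rangle$. Therefore
\begin{equation}\label{near}
(\mu-\|E^k\|)\|u^k\|_1\le(\mu+\|E^k\|)\|x\|_1+\tfrac12\|x\|_1^2 .
\end{equation}
To control the sum in \eqref{E} we use the Bregman distance
\[
D_k(x)=J(x)-J(u^k)-\langle v^k,x-u^k\rangle\ge0 .
\]
The second inequality below adapts the usual descent estimate for \eqref{LB}, see for example \cite{LSW}, to kicks.

\begin{lemma}\label{breg}
For $x\in R^n$ put $W=\{i:x_iu_i^k\le0\}$ and $\Gamma_k=\langle g^k,x-u^k\rangle-\eta\|r^k\|\,\|x-u^k\|$. Then $|x_i|\le|x_i-u_i^k|$ on $W$, and
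\begin{align}
D_k(x)&\le\tfrac12\|x-u^k\|^2+2\mu\|x_W\|_1,\label{D1}\\
D_k(x)-D_{k+1}(x)&\ge t_k\Gamma_k-\tfrac12\|g^k_{I^k\cup I^{k+1}}\|^2,\label{D2}\\
D_k(x)&\ge(t_k-1)\Gamma_k .\label{D3}
\end{align}
\end{lemma}

\begin{proof}
The first claim is clear. Since $\langle v^k,u^k\rangle=\mu\|u^k\|_1+\|u^k\|^2$,
\[
D_k(x)=J(x)-\langle v^k,x\rangle+\tfrac12\|u^k\|^2=\tfrac12\|x-u^k\|^2+\sum_i\big(\mu|x_i|-(v_i^k-u_i^k)x_i\big).
\]
The terms with $i\notin W$ vanish, which gives \eqref{D1}.

The function $\psi=\frac12\shrink(\cdot,\mu)^2$ has the $1$-Lipschitz derivative $\shrink(\cdot,\mu)$. By Lemma \ref{basic}(a),
\[
D_k(x)-D_{k+1}(x)=\langle v^{k+1}-v^k,x-u^k\rangle-\sum_i\big(\psi(v_i^{k+1})-\psi(\tilde v_i^k)-\psi'(\tilde v_i^k)(v_i^{k+1}-\tilde v_i^k)\big).
\]
The $i$th term of the sum is at most $\frac12|g_i^k|^2$, and it vanishes for $i\notin I^k\cup I^{k+1}$. Lemma \ref{basic}(b) now gives \eqref{D2}. Finally $\tilde v^k\in\partial J(u^k)$, so $D_k(x)\ge\langle\tilde v^k-v^k,x-u^k\rangle$, and Lemma \ref{basic}(b) gives \eqref{D3}.
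\end{proof}

\subsection{Accuracy for General Matrices}

Let $u^\circ$ solve \eqref{BP}, and put $\omega=\|u^\circ\|_1$ and $A^+=A^T(AA^T)^{-1}$. From $\|A\|^2<2$ and $\|A^+\|=1/\sigma$ we have
\[
\|f\|/\sqrt2\le\omega\le\sqrt n\,\|f\|/\sigma .
\]

\begin{theorem}\label{approx}
There is an absolute constant $c>0$ with the following property. If $0<\xi\le1$, $0<\eta\le1/2$, and
\[
\eta\log\frac1\eta\le\frac{c\,\xi\theta^3\sigma}{\sqrt{n\nu\ell}},\qquad\mu\ge\frac{\sqrt n\,\|f\|}{c\,\xi\sigma},
\]
then $\|u^\infty\|_1\le(1+\xi)\omega$.
\end{theorem}

\begin{proof}
The constants $C$ below do not depend on $c$. Note that $\theta<2$, $\sigma<\sqrt2$ and $\eta\le2c\xi\theta^3\sigma/\sqrt{n\nu\ell}$. In particular $\eta<\sigma$ when $c$ is small.

Put $\varphi=\theta^2/(20\sqrt{\nu\ell})\le1/5$. Divide the run into consecutive stretches, where the stretch starting at $a$ consists of all $k\ge a$ with $\|r^k\|^2\ge(1-\varphi)\|r^a\|^2$. For $k$ in this stretch, \eqref{rate} and \eqref{descent} give
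\[
k-a\le2\nu+\frac{4\varphi\nu\ell}{\theta\eta^2},\qquad\sum_{j=a}^{k-1}\|d^j\|^2\le\frac{\varphi}{\theta}\|r^a\|^2 .
\]
Let $x=u^a+A^+r^a$, so that $Ax=f$. By the Cauchy--Schwarz inequality, for small $c$,
\[
\eta\|x-u^k\|\le\Big(\frac\eta\sigma+\eta\sqrt{\frac{2\nu\varphi}{\theta}}+\frac{\theta}{10}\Big)\|r^a\|\le\frac\theta4\|r^k\| .
\]
Since $\langle g^k,x-u^k\rangle=\|r^k\|^2$ and $\frac12\|g^k\|^2\le(1-\theta/2)\|r^k\|^2$, inequality \eqref{D2} yields
\[
D_k(x)-D_{k+1}(x)\ge\frac\theta4\,t_k\|r^k\|^2 .
\]
By \eqref{D1} and $\mu\ge\|f\|/\sigma$ we have $D_a(x)\le3\mu\sqrt n\|r^a\|/\sigma$. Hence the sum of $t_k\|r^k\|$ over one stretch is at most $C\mu\sqrt n/(\theta\sigma)$.

Now let $k$ be the first index with $\|r^k\|\le\eta^5\|f\|$. The earlier iterations meet at most $1+10\log(1/\eta)/\varphi$ stretches, so \eqref{E} gives
\[
\|E^k\|\le\frac{C\mu\sqrt{n\nu\ell}}{\theta^3\sigma}\,\eta\log\frac1\eta\le Cc\,\xi\mu .
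\]
Apply \eqref{near} with $x=u^\circ-A^+r^k$. We have $\|x\|_1\le(1+Cc\xi)\omega$ and $\omega\le c\xi\mu$, so $\|u^k\|_1\le(1+Cc\xi)\omega$ for small $c$. By \eqref{tail},
\[
\|u^\infty-u^k\|_1\le8\sqrt n\,\nu\ell\,\theta^{-3/2}\eta^3\|f\|\le Cc\,\xi\omega .
\]
Choosing $c$ small enough completes the proof.
\end{proof}

For example, let $\|A\|=1$, so that $1/\sigma$ is the condition number of $A$. With long kicks and the largest tolerance allowed above, each digit of accuracy in the residual costs
\[
O\Big(\frac{n}{\xi^2\sigma^2}\log^2\frac{2n}{\xi\sigma}\Big)
\]
iterations, and the limit is feasible and optimal within the factor $1+\xi$. No property of the submatrices of $A$ or of the solution enters.

A smaller tolerance gives an exact solution. This extends the exact regularization theorem of \cite{Yin} to inexact kicks, uniformly in the data.

\begin{theorem}\label{exact}
If $0<\eta\le\sigma_*/2$, then the whole run contains at most $N_A=2^{n+2}\nu\big(1+\ell/(\theta\sigma_*^2)\big)$ kicks. Moreover there are $\eta_0,\mu_0>0$, depending only on $A$, such that $u^\infty$ solves \eqref{BP} whenever $0<\eta\le\eta_0$ and $\mu\ge\mu_0\|f\|$.
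\end{theorem}

\begin{proof}
Let $a<b$ be kicks with $I^a=I^b=I$. Then $r^a-P_Ir^a=f-P_If=r^b-P_Ir^b$. By \eqref{proj} and \eqref{test},
\[
\|r^b\|^2\ge\|r^a\|^2-\|P_Ir^a\|^2\ge(1-\eta^2/\sigma_*^2)\|r^a\|^2 .
\]
Comparing with \eqref{rate}, we get
\[
\Big\lfloor\frac{b-a}{2\nu}\Big\rfloor\frac{\theta\eta^2}{\ell}\le\frac{4\eta^2}{3\sigma_*^2}.
\]
The tolerance cancels. As there are $2^n$ possible supports, the first claim follows.

Let $\mu\ge\|f\|$. At a kick, Lemma \ref{basic} gives
\[
t_k(\sigma-\eta)\|r^k\|\le\|v^{k+1}-v^k\|\le2\mu\sqrt n+\|g^k\|\le4\mu\sqrt n .
\]
Thus $E^k$ is eventually a constant vector $E$ with $\|E\|\le8N_A\eta\mu\sqrt n/\sigma$. After the last kick the increments of $v^k$ are the summable vectors $g^k$. So $v^k$ converges to some $v^\infty\in\partial J(u^\infty)$ with $v^\infty+E\in\range(A^T)$, and \eqref{near} holds for $u^\infty$ and $E$. For small $\eta_0$ and large $\mu_0$ we have $\|E\|\le\mu/2$ and $\omega\le\mu$, and the choice $x=u^\circ$ gives $\|u^\infty\|_1\le4\omega$.

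The vector $(v^\infty-u^\infty)/\mu$ belongs to $\partial\|\cdot\|_1(u^\infty)$. Its distance from $\range(A^T)$ is at most
\begin{equation}\label{gap}
\frac{\|E\|+4\omega}{\mu}\le\frac{\sqrt n}{\sigma}\Big(8N_A\eta_0+\frac4{\mu_0}\Big).
\end{equation}
The subdifferentials of $\|\cdot\|_1$ are finitely many compact faces of a cube. Those that miss $\range(A^T)$ are therefore at distance at least some $\gamma(A)>0$ from it. If we make \eqref{gap} smaller than $\gamma(A)$, then $\partial\|\cdot\|_1(u^\infty)$ meets $\range(A^T)$. This is the optimality condition for \eqref{BP}.
\end{proof}

So for each $A$ a single tolerance solves all the problems \eqref{BP} exactly, at a common linear rate, however large $\mu$ and the dynamic range are. The value of $\eta_0$ given by this proof is exponentially small in $n$. For the matrices of compressive sensing we can do much better.

\subsection{Sparse Signals in Noise}\label{noise}

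Let $f=A\bar u+z$, where $\bar u$ has at most $s$ nonzero entries, $s\ge1$, and $\|z\|\le\zeta<\|f\|/8$. In place of the assumptions on $\|A\|$ and $\sigma$, we suppose that
\begin{equation}\label{RIP}
\alpha\|x\|^2\le\|Ax\|^2\le\beta\|x\|^2\quad\text{whenever }|\supp x|\le2K,
\end{equation}
with $0<\alpha\le\beta\le3/2$. We stop at the first $k$ with $\|r^k\|\le8\zeta$. Put
\[
N=\min\{s,\ \log_2(\|f\|/\zeta)\},
\]
with $N=s$ if $\zeta=0$.

\begin{theorem}\label{rip}
There is an absolute constant $C_0\ge1$ with the following property. Suppose that
\begin{equation}\label{cond}
0<\eta\le\frac{\sqrt\alpha}{20},\qquad\mu\ge\frac{\|f\|}{\sqrt{\alpha s}},\qquad K\ge C_0\,\frac\beta\alpha\,s\Big(1+\frac{\eta^2N}{\alpha}\Big).
\end{equation}
Then all iterates of Algorithm \ref{alg}, up to and including the stopping index, are defined, have at most $K$ nonzero entries, and satisfy
\[
\|u^k-\bar u\|\le(\|r^k\|+\zeta)/\sqrt\alpha .
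\]
On this range \eqref{rate} holds with $\theta=1/2$ and with $K$ in place of $n$.
\end{theorem}

\begin{proof}
By \eqref{RIP} and Remark \ref{sparse}, it is enough to prove that the iterates are defined and sparse. Assume inductively that $|I^j|\le K$ and $\|r^j\|>8\zeta$ for all $j\le k$. We show that step $k$ is defined and that $|I^{k+1}|\le K$. The constants $C$ below do not depend on $C_0$.

\emph{Step 1: the lengths of the kicks.} Put $S=\supp\bar u$, $h^j=\bar u-u^j$ and $D_j=D_j(\bar u)$. For $j\le k$ we have $Ah^j=r^j-z$, so
\[
\sqrt\alpha\|h^j\|\le\|Ah^j\|\le\tfrac98\|r^j\|,\qquad\langle g^j,h^j\rangle\ge\tfrac78\|r^j\|^2 .
\]
Hence $\Gamma_j\ge\frac45\|r^j\|^2$ in Lemma \ref{breg} with $x=\bar u$. In particular $\|g^k\|>\eta\|r^k\|$, so step $k$ is defined. For $j<k$ the residual does not increase, and \eqref{D2} with $\beta\le3/2$ gives $D_j-D_{j+1}\ge t_j\|r^j\|^2/20$. Using \eqref{D3} for $j=k$, we obtain
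\begin{equation}\label{energy}
\sum_{j=a}^kt_j\|r^j\|^2\le20D_a+\|r^a\|^2\qquad(0\le a\le k).
\end{equation}

Let $\rho_l=2^{-l}\|f\|$ for $l\ge0$, and say that $j\le k$ has level $l$ if $\rho_l/2<\|r^j\|\le\rho_l$. We consider only the levels that occur. They satisfy $\rho_l>8\zeta$, so there are at most $\log_2(\|f\|/\zeta)$ of them. If $a$ is the first index of level $l$, define
\[
W_l=\{i:\bar u_iu_i^a\le0\},\qquad w^l=\frac{\sqrt\alpha}{2\rho_l}\,|\bar u_{W_l}|,\qquad\Lambda_l=\sum_{j\text{ of level }l}t_j\|r^j\|,
\]
where the modulus is entrywise. Then $\|\bar u_{W_l}\|\le\|h^a\|\le2\rho_l/\sqrt\alpha$. By \eqref{energy}, \eqref{D1} and the condition on $\mu$,
\begin{equation}\label{Lambda}
\Lambda_l\le\frac{C\mu}{\sqrt\alpha}\big(2^{-l}\sqrt s+\|w^l\|_1\big).
\end{equation}

The vectors $w^l$ are almost orthogonal:
\[
0\le\langle w^l,w^{l'}\rangle=\frac{\alpha\|\bar u_{W_l\cap W_{l'}}\|^2}{4\rho_l\rho_{l'}}\le2^{-|l-l'|}.
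\]
Their Gram matrix thus has norm at most $3$. Pairing them with the indicator vector of $S$ gives $\sum_l\|w^l\|_1^2\le3s$. For fixed $i$, the nonzero numbers $w_i^l$ are distinct terms, each at most $1$, of a geometric progression with ratio $2$. So we also have $\sum_l\|w^l\|_1\le2s$. These two bounds and the count of the levels give $\sum_l\|w^l\|_1\le2\sqrt{sN}$. With $R=\mu\sqrt{s/\alpha}$, we conclude from \eqref{Lambda} that
\begin{equation}\label{three}
\sum_{j\le k}t_j\|r^j\|\le CR\sqrt N,\qquad
\sum_{j\le k}t_j^2\|r^j\|^2\le\sum_l\Lambda_l^2\le CR^2,\qquad
\zeta\sum_{j\le k}t_j\le\sum_l\frac{2\zeta}{\rho_l}\Lambda_l\le CR .
\end{equation}

\emph{Step 2: the accumulated error.} Put $B=\mu\sqrt{s(1+\eta^2N/\alpha)}$. By \eqref{three} and \eqref{cond},
\begin{equation}\label{B}
\sum_{j\le k}t_j\|e^j\|\le CB,\qquad R\le\frac{B}{\sqrt\alpha},\qquad B\sqrt{\frac\beta\alpha}\le\mu\sqrt{\frac K{C_0}} .
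\end{equation}
We estimate $H^b=\sum_{j<b}t_jh^j$ as one estimates the error of the Lasso. The link between time averages of Bregman paths and the Lasso was noted in \cite{ORXYY}. Let $X$, $Y$, $Z$ be the maxima of $\|H^b\|$, $\|AH^b\|$, $\|H^b_{S^c}\|_1$ over $b\le k+1$. Lemma \ref{basic}(b) gives
\begin{equation}\label{vH}
A^TAH^b=v^b+\sum_{j<b}t_j(e^j-A^Tz).
\end{equation}
Let $\bar v=\mu\sign(\bar u)+\bar u$. Since $\|\bar u\|=\|h^0\|\le2\mu\sqrt s$, we have $\|\bar v\|\le3B$. On $S$, monotonicity of shrinkage gives $(v_i^j-\bar v_i)h_i^j\le0$. Off $S$ we have $v_i^jh_i^j\le-\mu|h_i^j|$. Hence
\[
\sum_{j<b}t_j\langle v^j,h^j\rangle\le3BX-\mu\|H^b_{S^c}\|_1 .
\]
Expanding the square, inserting \eqref{vH} and exchanging the order of summation, we find
\begin{align*}
\tfrac12\|AH^b\|^2&=\sum_{j<b}t_j\langle A^TAH^j,h^j\rangle+\tfrac12\sum_{j<b}t_j^2\|Ah^j\|^2\\
&=\sum_{j<b}t_j\langle v^j,h^j\rangle+\sum_{j<b}t_j\langle e^j-A^Tz,H^b-H^{j+1}\rangle+\tfrac12\sum_{j<b}t_j^2\|Ah^j\|^2 .
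\end{align*}
By \eqref{three} and \eqref{B} it follows that
\begin{equation}\label{XYZ}
Y^2+\mu Z\le C\Big(BX+\frac{BY}{\sqrt\alpha}+\frac{B^2}{\alpha}\Big).
\end{equation}

\emph{Step 3: sparsity.} We use the block decomposition of \cite{CRT}. Given $x$, split $S^c$ into blocks $Q_1,Q_2,\dots$ of size $K$, the last possibly smaller, in order of decreasing $|x_i|$. Then $\sum_{j\ge2}\|x_{Q_j}\|\le\|x_{S^c}\|_1/\sqrt K$. Also, by \eqref{RIP},
\[
\sqrt\alpha\|x_{S\cup Q_1}\|\le\|Ax\|+\sqrt\beta\sum_{j\ge2}\|x_{Q_j}\| .
\]
Applied to $x=H^b$, these bounds give $X\le Y/\sqrt\alpha+2Z\sqrt{\beta/(\alpha K)}$. By \eqref{B},
\[
BX\le\frac{BY}{\sqrt\alpha}+\frac{2\mu Z}{\sqrt{C_0}} .
\]
For large $C_0$ the last term is absorbed by the left side of \eqref{XYZ}, and we get $Y\le CB/\sqrt\alpha$. For any set $Q$ of $K$ indices, \eqref{vH} now gives
\[
\|v^{k+1}_Q\|\le\sqrt\beta\Big(Y+\zeta\sum_{j\le k}t_j\Big)+\sum_{j\le k}t_j\|e^j\|\le CB\sqrt{\beta/\alpha}\le C\mu\sqrt{K/C_0}.
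\]
For large $C_0$ this is less than $\mu\sqrt K$. So fewer than $K$ entries of $v^{k+1}$ exceed $\mu$ in modulus, and the induction is complete.
\end{proof}

A matrix with independent $\mathcal N(0,1/m)$ entries satisfies \eqref{RIP} with $\alpha=1/2$ and $\beta=3/2$, with high probability, when $K\le n$ and $m\ge CK\log(2n/K)$ \cite{BDDW}. For such constants and long kicks, Theorem \ref{rip} gives an error $O(\zeta)$ in either of two ways:
\begin{itemize}
\item with $\eta\asymp N^{-1/2}$ and $K\asymp s$, after $O(N\log(\|f\|/\zeta))$ iterations, which is at most $O(\log^2(\|f\|/\zeta))$;
\item with $\eta$ constant and $K\asymp sN$, after $O(\log(\|f\|/\zeta))$ iterations.
\end{itemize}
Short kicks cost a further factor $O(K\log^2(2K))$. If $\zeta=0$, both versions converge to $\bar u$. Logarithmic iteration counts under restricted isometry are known for other algorithms, such as iterative hard thresholding \cite{BD}. What is new here is that they hold for the linearized Bregman method with arbitrarily large $\mu$.

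\subsection{Signals with a Large Dynamic Range}

For exact data and fixed $\alpha,\beta$, condition \eqref{cond} asks for $K$ of order $s+\eta^2s^2$. The first term is needed by any method. We show that the second is needed for kicking.

\begin{theorem}\label{sharp}
Let $0<\eta\le1/2$, and let $s,K$ be positive integers with $K\le\eta^2(s-1)^2/1000$. There are a matrix $A$ with orthonormal rows, satisfying \eqref{RIP} with $\alpha=1/2$ and $\beta=1$, and an $s$-sparse vector $\bar u$, with the following properties. The vector $\bar u$ is the unique solution of \eqref{BP} for $f=A\bar u$. For all sufficiently large $\mu$, each version of Algorithm \ref{alg} converges to a point other than $\bar u$.
\end{theorem}

\begin{proof}
Take coordinates $0,\dots,s-1$ and $6K$ further ones, which we call extra. Let $w$ be the unit vector with $w_0=1/2$, with $w_j=0$ for $1\le j<s$, and with extra entries $1/\sqrt{8K}$. Let the rows of $A$ be an orthonormal basis of $w^\perp$, so that $A^TA=\mathrm{Id}-ww^T$. Any $2K$ entries of $w$ have squared norm at most $1/2$, which gives \eqref{RIP}.

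Put $\bar u_j=4^{-j}$ for $0\le j<s$, with extra entries zero. The solutions of $Au=f$ are the vectors $\bar u+\lambda w$. The extra entries of $w$ have $\ell_1$ norm greater than $w_0$, so $\bar u$ is the unique solution of \eqref{BP}. The algorithm converges by Theorem \ref{main}. Write $h^k=\bar u-u^k$.

\emph{Step 1: the extra entries become nonzero.} While they are zero,
\[
g_0=\tfrac34h_0,\qquad g_j=h_j\ \ (1\le j<s),\qquad g_i=-\frac{h_0}{\sqrt{32K}}\ \ (i\text{ extra}),\qquad\|r\|^2=\tfrac34h_0^2+\sum_{j=1}^{s-1}h_j^2 .
\]
During this time, by \eqref{q}, the entries $h_0,\dots,h_{s-1}$ are nonnegative and nonincreasing, and $h_0^{k+1}\ge h_0^k/4>0$.

Suppose that the extra entries stay zero forever. The run then never stops, and $T_k=\sum_{l<k}t_l\to\infty$. An entry of $v$ receives the whole increment $t_kg_i^k$ as long as the corresponding entry of $u$ remains zero. So $u_j^k=0$ exactly when $T_k\le c_j$, where $c_0=4\mu/3$ and $c_j=4^j\mu$ for $1\le j<s$. Let $k_j$ be the iteration in which $u_j$ becomes nonzero.

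Consider a kick taken when the support is $\{0,\dots,j-1\}$, with $j<s$. It adds no extra index, so a short kick has $t_k=1+\lfloor\tau_j\rfloor$. A long kick has $t_k=1+\tau_j$, because the formulas above give $\|g_{\{0,\dots,j\}}\|^2\ge\|r\|^2/2>\eta^2\|r\|^2$. In both cases $c_j<T_{k+1}\le c_j+1$, so for large $\mu$ the kick adds only the index $j$.

We claim that, for large $\mu$, each $k_j$ is such a kick and
\begin{equation}\label{h0}
h_0^{k_j}\ge\eta\,4^{-j-1}.
\end{equation}
This holds for $j=0$, since iteration $0$ is a kick. Assume it for some $j<s-1$, and follow the run from $k_j$ until the next kick.

The first full step in this period, if there is one, makes $h_1=\dots=h_j=0$. Up to and including that step, or throughout the period if there is none, $h_0$ loses at most a factor $4$ when $j\ge1$, and stays at least $1/16$ when $j=0$. So it remains at least $\eta4^{-j-2}$. A later ordinary step occurs only if
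\[
\tfrac34h_0>\eta\|r\|\ge\eta4^{-j-1},
\]
and it divides $h_0$ by $4$. Thus $h_0\ge\eta4^{-j-2}$ throughout the period, which contains at most $s+2+\log_4(1/\eta)$ ordinary steps. For large $\mu$ these steps do not bring $T_k$ to $c_{j+1}$. The next kick is therefore $k_{j+1}$, and the claim follows.

Since $h_0^k$ is nonincreasing, \eqref{h0} gives
\[
\sum_kt_kh_0^k\ge\sum_{j=1}^{s-1}(4^j-4^{j-1})\mu\,h_0^{k_j}\ge\frac3{16}(s-1)\eta\mu>\sqrt{32K}\,\mu .
\]
So the extra entries of $v^k$ fall below $-\mu$, which is a contradiction.

\emph{Step 2: they never return to zero.} By symmetry the extra entries of $u^k$ are equal, and they are negative when they first leave zero. At that iterate all the ratios $y_i=h_i/w_i$, $i\in\supp w$, are positive. At any iterate we have $g_i=w_i(y_i-\bar y)$, where $\bar y=\sum_iw_i^2y_i$ is a weighted mean of these ratios. By \eqref{q}, an iteration replaces $y_i$ by $(1-q_i)y_i+q_i\bar y$. Hence $\min_iy_i$ never decreases, and $u^\infty\ne\bar u$.
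\end{proof}

In this example the iteration without kicking converges to $\bar u$ for large $\mu$ \cite{Yin}. The statement in \cite{OMDY} that kicking selects a subsequence therefore relies on the stagnation being exact. By Theorems \ref{rip} and \ref{sharp}, the largest tolerance that is safe for all restricted isometries of order $Cs$ is of order $s^{-1/2}$.

\section{Conclusion}

With a relative stagnation test, kicking turns the phase by phase decay found in \cite{OMDY} into exponential decay of the whole run. The rate does not depend on the threshold, on the data or on the submatrices of $A$. The tolerance sets both the speed and the distance of the limit from optimality, and for sparse recovery we have found its admissible size up to a constant.

Two questions remain. We do not know the largest tolerance that gives an exact solution for a general matrix. We also do not know whether short kicks can need the factors $n$ and $\eta^{-2}$ simultaneously.

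\end{document}
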